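# The Size of Distance Based Generalisations of Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distance based generalisation of two lists has to cover every list lying between them in the edit distance. The operator of Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana uses one pattern per maximal alignment, and there may be exponentially many. We determine how far this description can be shortened if regular expressions are allowed and only a fraction $\rho$ of the matched symbols has to be kept. For lists of length at most $n$ over unrestricted alphabets, and $\rho=n^{-\delta}$ with $n^{-2}\le\delta\le1/2$, the optimal worst-case size is $n^{\Theta(\log(1/\delta))}$. Thus every fixed fraction $0<\rho<1$ costs $n^{\Theta(\log\log n)}$, and expressions of polynomial size must sometimes lose a polynomial factor. Over two symbols, we show that keeping a fraction $1-\varepsilon$, for small fixed $\varepsilon$, still costs $n^{\Theta(\log\log n)}$ if the expression is built from alignments of the two lists.

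**keywords:** generalisation operators, edit distance, longest common subsequence, regular expression size.

## 1 Introduction

A pattern that explains a distance-based decision should agree with the distance, and it should be short enough to read. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [5] formalised the first requirement, and developed the framework further in [6]. Their main condition is that a generalisation of two examples covers every point between them. For lists, they show that one maximal alignment may not suffice, and that the patterns of all maximal alignments together do. The second requirement is then in doubt, since two lists can have exponentially many longest common subsequences [7].

Consider two users whose logs are $abcdef\dots$ and $badcfe\dots$, with $m$ swapped pairs of actions. There are $2^m$ maximal alignments, but the short expression $\ast(a+b)\ast(c+d)\ast(e+f)\ast\cdots$ covers all their patterns. We might also accept a less specific explanation, which mentions only half of the common actions. It is natural to hope that these two devices, nesting alternatives and forgetting some matches, always give a short generalisation.

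In this paper we show that they do not, and we find the trade-off up to a constant factor in the exponent. We ask for a regular expression that covers all the points between two lists, and covers only words containing a common subsequence of the two lists of at least $\rho$ times the maximum length. For lists of length at most $n$ over unrestricted alphabets, Theorem 1 includes the following cases.

| Fraction $\rho$ kept | Optimal worst-case size |
|---|---|
| $1$ | $n^{\Theta(\log n)}$ |
| any constant in $(0,1)$ | $n^{\Theta(\log\log n)}$ |
| $n^{-\delta}$, for fixed $0<\delta\le1/2$ | $n^{\Theta(\log(1/\delta))}$ |

The first row follows from earlier work on exact descriptions. Gruber and Johannsen [8] proved that converting automata for finite languages into regular expressions costs $n^{\Theta(\log n)}$. A bound of Hrubeš and Yehudayoff [10] gives size $mk^{\Omega(\log k)}$ for the increasing sequences of length $k\le m/2$ over $\{1,\dots,m\}$. These are the longest common subsequences of $12\cdots m$ and $(m\cdots21)^k$. Cseresnyes and Seiwert [3] prove such bounds over two symbols, and show that they pass from the shortest words of a language to the whole language.

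Those results concern a prescribed language. When $\rho<1$, the expression may accept many other words, including shorter ones and ones that are far from increasing. To our knowledge, both the upper and the lower bounds in the other two rows are new. We credit the techniques we borrow where they are used.

Section 2 gives the definitions. Section 3 constructs short patterns for any two lists, and Section 4 shows that no regular expression does substantially better. Section 5 treats lists over two symbols, for patterns built from alignments and $\rho$ close to $1$. The conclusions state what remains open.

## 2 Patterns that Keep a Fraction of the Matches

Logarithms are binary. For words $x,y$, let $M=M_{x,y}$ be the length of a longest common subsequence (LCS). The edit distance with insertions and deletions is $d(x,y)=|x|+|y|-2M$. Put

$$I(x,y)=\{z: d(x,z)+d(z,y)=d(x,y)\}.$$

A *1-generalisation* [5] assigns to $x,y$ a set satisfying two conditions. *Scope* says that the set contains $I(x,y)$. *No Isolation* says, for this distance, that each member is at distance 1 from another member.

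An *expression* is a regular expression, in which the wildcard $\ast$, standing for any word, may also be used as an atom. Its *size* is the number of nodes of its syntax tree, and $[R]$ is the language of $R$. A *formula* is an expression that uses only letters, the empty word $\lambda$, $\emptyset$, union and concatenation. A *parse* of a word in a formula starts at the root and selects one child of each union and both children of each concatenation.

For a formula $F$, let $F^\uparrow$ be obtained by putting a wildcard on both sides of each leaf. It covers the words that have a subsequence in $[F]$, and it is at most five times as large as $F$.

**Definition 1.** *Let $0<\rho\le1$, and let $\Delta_\rho(x,y)$ be the set of words $z$ such that $x$, $y$ and $z$ have a common subsequence of length at least $\rho M$. An expression $R$ is a $\rho$-pattern of $x$ and $y$ if*

$$I(x,y)\subseteq[R]\subseteq\Delta_\rho(x,y).$$

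*It is aligned if, moreover, $R=F^\uparrow$ for a formula $F$ all of whose words are common subsequences of $x$ and $y$ of length at least $\rho M$.*

The set $\Delta_1$ is the list operator of [5], except that we allow a wildcard between any two matched symbols. This can only enlarge the set, so the lower bound of Section 4 also applies to every expression for the original operator.

*Example 1.* The words $x=abcd$ and $y=badc$ have the LCSs $ac$, $ad$, $bc$ and $bd$. The formula $(a+b)(c+d)$ gives an aligned 1-pattern, and $a+b$ gives an aligned $\frac12$-pattern.

**Definition 2.** *$S(n,\rho)$ is the least $s$ such that any two words of length at most $n$, over any finite alphabet, have a $\rho$-pattern of size at most $s$. $A(n,\rho)$ is the same quantity for aligned patterns, and $A_2(n,\rho)$ is the same quantity for aligned patterns of binary words.*

**Proposition 1.** *Every LCS of $x$ and $y$ lies in $I(x,y)$, and $I(x,y)\subseteq\Delta_1(x,y)$. Every aligned $\rho$-pattern satisfies both conditions of a 1-generalisation.*

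*Proof.* For an LCS $u$ we have $d(x,u)+d(u,y)=|x|+|y|-2M$. For the inclusion we argue as in [5]. If $z\in I(x,y)$, then $M_{x,z}+M_{z,y}-|z|=M$. Hence maximal alignments of $z$ with $x$ and with $y$ share at least $M$ positions of $z$, and $z\in\Delta_1(x,y)$. Finally, Scope is part of Definition 1, and No Isolation holds because $[F^\uparrow]$ is closed under insertions. ∎

The lower bounds will be bounds on depth, by Brent's balancing argument [2].

**Proposition 2.** *A formula of size $s$ is equivalent to a formula of depth $O(\log s)$. For an expression $R$ of size $s$, there is a formula $F$ of depth $O(\log s)$ such that $[F]\subseteq[R]$ and every word of $[R]$ has a subsequence in $[F]$.*

*Proof.* In a formula with at least two leaves, choose a subformula $G$ with between one third and two thirds of them. The formula is equivalent to $F_1GF_2+F_3$. Here $F_1$ and $F_2$ are the products of the left and the right siblings at the concatenations above $G$, and $F_3$ results from replacing $G$ by $\emptyset$ and simplifying. Each of the four parts has at most two thirds of the leaves, so recursion proves the first claim. For the second, replace every wildcard and every starred subexpression by $\lambda$, and apply the first claim. ∎

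## 3 Short Patterns for Any Two Lists

In this section $x$ and $y$ have length at most $n$, and $M\ge1$. We fix an integer $\kappa\ge3$ and put $K=2^\kappa$.

We cut an alignment recursively at a restricted set of places. This idea is familiar from Arora's portals [1] and the splitters of Saks and Seshadhri [12]. The difficulty is that both sides pay for the description of a cut, although only one side may need its precision. We deal with this by making the cheap cuts first.

### 3.1 Defining the Formula

A *match* is a point $(i,j)$ with $x_i=y_j$. A *chain* is a sequence of points that increases strictly in both coordinates. Common subsequences are thus spelt by chains of matches. A *box* is a product $U\times V$ of integer intervals, and its area is $|U||V|$.

A *trim* of a box removes the first or the last $\lfloor|U|/3\rfloor$ elements of a side $U$ with $|U|\ge3$. There are at most four trims, and each multiplies the area by at most $4/5$.

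The *$k$-marks* of a side $U=\{u+1,\dots,u+|U|\}$ are the integers $u+\lfloor e|U|/2^k\rfloor$ for $0\le e\le2^k$. If $i,i'\in U$ and $i'-i\ge|U|/2^k$, then some $k$-mark lies in $[i,i'-1]$. A choice of one mark on each side defines two sub-boxes. The box $B_1$ has both coordinates at most the marks, and $B_2$ has both coordinates above them.

**Definition 3.** *For a box $B$, a real $\ell\ge0$ and an integer budget $b\ge0$, the formula $E(B,\ell,b)$ is the union of the following.*

1. *If $\ell\le1$, all the letters that have a match in $B$.*
2. *If $b\ge1$, the formulas $E(B',\ell,b-1)$ for all trims $B'$ of $B$.*
3. *The products $E(B_1,e_1\ell/K,b-k)\cdot E(B_2,e_2\ell/K,b-k)$, for all $\kappa\le k\le b$, all choices of one $k$-mark on each side, and all integers $0\le e_1,e_2\le K$ with $e_1+e_2\ge K-4$.*

**Proposition 3.** *$E(B,\ell,b)$ has at most $2n\cdot64^b$ leaves. Each of its words is spelt by a chain of matches in $B$ and has length at least $\ell(1-4/K)^b$.*

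*Proof.* The second claim follows by induction on $b$, since every point of $B_1$ precedes every point of $B_2$ and $(e_1+e_2)/K\ge1-4/K$.

For a given $k$, rule 3 uses at most $2(2^k+1)^4\le4\cdot16^k$ subformulas. The largest number $N(b)$ of leaves therefore satisfies

$$N(b)\le n+4N(b-1)+\sum_{k\ge3}4\cdot16^kN(b-k),$$

where $N$ vanishes at negative arguments. The bound follows by induction, because $\frac12+\frac1{16}+\frac1{12}<1$. ∎

### 3.2 Covering Every Maximal Alignment

**Proposition 4.** *Let $B_0=\{1,\dots,|x|\}\times\{1,\dots,|y|\}$. For some $b=O(\kappa\log n)$, every LCS has a subsequence in $[E(B_0,M,b)]$.*

*Proof.* Fix a chain of $M$ matches. A *piece* is a set of consecutive points of this chain, and $a(P)$ is the area of the smallest box containing the piece $P$. We build a parse in which each subformula $E(B,\ell,\cdot)$ is given a piece inside $B$ with at least $\ell$ points. A piece with one point is handled by rule 1. A piece $P$ with $T\ge2$ points starts a *phase*, as follows.

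*Prices.* First trim the box for as long as some trim keeps $P$. Each side is then at most three times the extent of $P$, so the area is at most $9a(P)$.

Put $w=\lceil T/K\rceil\le T/2$. A *window* is a set $W$ of $w+1$ consecutive points of $P$. Its *price* is the least $k\in\{\kappa,2\kappa,4\kappa,\dots\}$ such that $2^k\ge18a(P)/a(W)$.

*Splits.* Let $Q\subseteq P$ be a piece with more than $T/2$ points, lying in a sub-box $U\times V$ of the trimmed box. Let $W\subseteq Q$ be a window of price $k$, with end points $(i,j)$ and $(i',j')$. Then

$$\frac{|U|}{i'-i}\le\frac{2|U||V|}{a(W)}\le2^k,$$

and likewise for $V$. Hence $k$-marks separate the two end points in both coordinates.

Delete the $w-1$ interior points of $W$. This leaves nonempty pieces $Q_1\subseteq B_1$ and $Q_2\subseteq B_2$ with $|Q_1|+|Q_2|\ge(1-2/K)|Q|$. The integers $e_h=\lfloor K|Q_h|/|Q|\rfloor$, for $h=1,2$, satisfy $e_1+e_2\ge K-4$ and $e_h\ell/K\le|Q_h|$. So rule 3 can split $Q$ at $W$, spending $k$.

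*Order of the splits.* Number the points of $P$ from $1$ to $T$. Call a window *early* if its first point has number at most $T/2$, and *late* otherwise. Start with $Q=P$. Among the cheapest windows of $Q$, split at the last early one if there is one, and otherwise at the first late one. If a part has more than $T/2$ points, it becomes $Q$ and we repeat. The other parts leave the phase and are treated recursively.

The prices used in a phase never decrease. After an early split, only the right part can continue, and it has no early window of that price. After a late split, only the left part can continue, and it has no window of that price at all. Thus each price is used at most twice.

*The budget.* Follow one branch of the parse. Let $P_0\supset\dots\supset P_{J-1}$ be the pieces starting its phases and let $P_J$ be its final point. Put $P_j=P_J$ for $j>J$. Each phase at least halves the piece, so $J\le\log n$.

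Let $k_j$ be the price of the split that produces $P_{j+1}$. The splits of phase $j$ cost this branch at most $2(k_j+k_j/2+\cdots)\le4k_j$. The piece $P_{j+\kappa}$ has at most $\lceil|P_j|/K\rceil$ points, so it lies within a window that was available at that split. Since a cheapest window was chosen,

$$k_j\le\kappa+2\log\frac{18\,a(P_j)}{a(P_{j+\kappa})}.$$

Areas lie between $1$ and $n^2$, so summing over $j$ gives $O(\kappa\log n)$. The boxes on a branch are nested, so the branch also has only $O(\log n)$ trims. ∎

**Proposition 5.** *For $n\ge2$ and $0<\delta\le1/2$, we have $A(n,n^{-\delta})\le n^{O(\log(1/\delta))}$.*

*Proof.* If $M=0$, use $F=\lambda$. Otherwise take $F=E(B_0,M,b)$ from Proposition 4. By Proposition 3, it has size $n^{O(\kappa)}$ and its words are common subsequences of length at least $Mn^{-O(\kappa/2^\kappa)}$. A suitable $\kappa=O(\log(1/\delta))$ makes this at least $Mn^{-\delta}$. Finally, $[F^\uparrow]\supseteq\Delta_1(x,y)\supseteq I(x,y)$. ∎

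## 4 A Lower Bound for Regular Expressions

We will splice parts of many alignments into one accepted word. At each concatenation, either the formula locates the alignment accurately, which is expensive, or the two parts can be made to fit badly. Two preliminary propositions measure these effects.

From now on we use the parameters

$$\theta\ge2^{20},\qquad L=2^H\ge\theta^{28},\qquad K=\theta^5,\qquad\sigma=\theta^{-4},\qquad\alpha=\theta^{-7},\tag{1}$$

where $H$ is an integer.

### 4.1 A Random Alignment

We use a random increasing bijection of $[0,L]$ that is perturbed at every scale, in the spirit of Dubins and Freedman [4].

For $0\le s<H$ and $0<i<L/2^s$, let the $\xi_{s,i}$ be independent and uniform on $[-1,1]$. Put $\xi_{s,0}=\xi_{s,L/2^s}=0$. Let $h_s$ be the piecewise linear map with nodes

$$h_s(i2^s)=(i+\sigma\xi_{s,i})2^s.$$

Its slopes lie in $[1-2\sigma,1+2\sigma]$, and it moves each point by at most $\sigma2^s$. Put $g_s=h_{s-1}\circ\dots\circ h_0$, with $g_0$ the identity, and put $g=g_H$. Note that $|g_s(t)-t|\le\sigma2^s$.

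**Definition 4.** *A pin sequence is a list $(\tau_1,m_1),\dots,(\tau_k,m_k)$ of points of $[0,L]^2$ in which every radius*

$$r_j=\operatorname{dist}\big(\tau_j,\{0,L,\tau_1,\dots,\tau_{j-1}\}\big)$$

*is at least 8. The map $g$ respects the sequence if $|g^{-1}(m_j)-\tau_j|\le6r_j/K$ for all $j$.*

**Proposition 6.** *A fixed pin sequence of length $k$ is respected with probability at most $\theta^{-k/2}$.*

*Proof.* Consider one pin $(\tau,m)$, of radius $r$, and put $w=6r/K$. Define its *level* $s$ by $8\cdot2^s\le r<16\cdot2^s$. Let $i$ be an integer nearest to $\tau/2^s$. Then $0<i<L/2^s$, and we call $\xi_{s,i}$ the *variable* of the pin.

Suppose that $|t-\tau|\le w$. The maps $h_e$ with $2^e\le w$ move a point by at most $2\sigma w$ in total. There are at most $\log K$ other maps $h_e$ with $e\le s$. Hence

$$|g_{s+1}(t)-g_{s+1}(\tau)|\le(1+4\sigma)(1+2\sigma)^{\log K}w\le2w.$$

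Taking $t=g^{-1}(m)$, we see that respecting the pin implies the event

$$\big|h_s(g_s(\tau))-(h_{H-1}\circ\dots\circ h_{s+1})^{-1}(m)\big|\le2w.\tag{2}$$

Fix all the variables except $\xi_{s,i}$. The second term in (2) is then constant. Since $|g_s(\tau)/2^s-i|\le\frac12+\sigma$, the first term is affine in $\xi_{s,i}$ with coefficient at least $\sigma2^s/4$. So (2) has conditional probability at most

$$\frac{8w}{\sigma2^s}\le\frac{768}{\sigma K}=\frac{768}{\theta}\le\theta^{-1/2}.$$

Now take another pin, with data $\tau',r',s',i'$ and with $s'\le s$. Whichever of the two pins comes first, $|\tau-\tau'|\ge\min(r,r')\ge8\cdot2^{s'}$. Thus $g_{s'}(\tau)$ is always more than $2^{s'}$ away from $i'2^{s'}$, and the first term in (2) does not depend on $\xi_{s',i'}$. Neither does the second, which involves only levels above $s$.

Order the pins by non-increasing level. The event (2) of a pin does not depend on the variables of later pins. Integrating out these variables from last to first gives the bound. ∎

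### 4.2 Gaps in a Tree

Let $Z\subseteq\{1,\dots,L\}$ label, in increasing order, the leaves of a binary tree in which every internal node has two children. We write $\operatorname{diam}Z=\max Z-\min Z$.

**Definition 5.** *Let the children of a node have leaf sets $Z_1$ and $Z_2$, in this order. The gap of the node is $\gamma=\min Z_2-\max Z_1$. The node is tight if both $\operatorname{diam}Z_1$ and $\operatorname{diam}Z_2$ exceed $2K\gamma$.*

**Proposition 7.** *If the tree has depth at most $H\log\theta$ and each branch has at most $H/4$ tight nodes, then $|Z|\le L^{1-\alpha/4}$.*

*Proof.* The *span* of a node is one plus the diameter of its leaf set. Take a node of span $\ell>L^{1/4}\ge\theta^7$, whose children have spans $\ell_1$ and $\ell_2$. Then $\ell_1+\ell_2=\ell-(\gamma-1)$. Put

$$\phi=\frac{\ell_1^{1-\alpha}+\ell_2^{1-\alpha}}{\ell^{1-\alpha}}.$$

By concavity, $\phi\le2^\alpha\big((\ell_1+\ell_2)/\ell\big)^{1-\alpha}\le2^\alpha$. For a node that is not tight we can do better.

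If $\min(\ell_1,\ell_2)\ge\ell/\theta$, then $\gamma-1\ge\ell/(2\theta^6)-2\ge2\alpha\ell$. Hence $\phi\le2^\alpha(1-2\alpha)^{1-\alpha}\le1$.

Otherwise, since $\mu^{1-\alpha}+(1-\mu)^{1-\alpha}$ increases on $[0,\frac12]$,

$$\phi\le\theta^{\alpha-1}+(1-1/\theta)^{1-\alpha}\le1+\frac{\alpha(1+2\ln\theta)}{\theta}\le2^{\alpha/(4\log\theta)}.$$

For any node, let $f$ be its number of leaves divided by $\ell^{1-\alpha}$. Then $f$ is at most $\phi$ times the larger of its values at the children. Descend from the root to the child with larger $f$, until the span is at most $L^{1/4}$. At that point $f\le L^{\alpha/4}$. The tight nodes on the way contribute a factor of at most $2^{\alpha H/4}=L^{\alpha/4}$, and so do all the other nodes together. Therefore $|Z|\le L^{1-\alpha}L^{3\alpha/4}$. ∎

### 4.3 Splicing Alignments

Take the alphabet $\{1,\dots,L\}\times\{0,\dots,L^2\}$, and call the coordinates of a letter its *time* and its *value*. Let $x$ list all the letters by increasing time, breaking ties by decreasing value. Let $y$ list them by increasing value, breaking ties by decreasing time.

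The common subsequences of $x$ and $y$ are exactly the chains, so $M=L$. The slopes of $g$ are at least $2^{-H}=1/L$. Hence

$$z_g=(1,\lfloor Lg(1)\rfloor)\,(2,\lfloor Lg(2)\rfloor)\cdots(L,\lfloor Lg(L)\rfloor)$$

is always an LCS.

The next proof walks down the formula while keeping a large set of inputs, as in the depth bound of Karchmer and Wigderson [11]. Here we follow both children of each concatenation.

**Proposition 8.** *Let $F$ be a formula of depth $D\le(H\log\theta)/32$ such that every $z_g$ has a subsequence in $[F]$. Then $[F]$ contains a word in which every subsequence that is a chain has length at most $L^{1-\alpha/4}$.*

*Proof.* For each of the finitely many words $z_g$, fix such a subsequence and a parse of it. We construct a new parse from the root downwards. Each of its nodes receives an event $\Gamma$ and an interval $[a,b]$ with this property: for $g\in\Gamma$, the parse fixed for $z_g$ uses the node, and the letters it produces below the node have times in $[a,b]$. The root receives the sure event and $[0,L]$. All proportions below refer to probability.

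At a union, choose a child that is used on at least half of $\Gamma$. Restrict $\Gamma$ accordingly and keep the interval.

At a concatenation, let $c=c(g)$ be the last time produced by the left child, or $a$ if it produces nothing. Let $\tau$ be a median of $c$ on $\Gamma$. Put $r=\min(\tau-a,b-\tau)$ and $w=r/K$. Each child receives a subevent of $\Gamma$, according to three cases.

*Case 1.* If $c\le\tau-w$ on at least a third of $\Gamma$, the left child receives this event and $[a,\tau-w]$. The right child receives $\{c\ge\tau\}$ and $[\tau,b]$. Failing this, if $c\ge\tau+w$ on at least a third of $\Gamma$, proceed symmetrically.

If Case 1 does not apply, then $\Gamma'=\Gamma\cap\{|c-\tau|<w\}$ is at least a third of $\Gamma$. The children receive the intervals $[a,\tau+w]$ and $[\tau-w,b]$. Let $m$ be a median of $g(\tau-2w)$ on $\Gamma'$, and put $\Gamma''=\Gamma'\cap\{g(\tau-2w)\le m\}$.

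*Case 2.* If $\Gamma''\cap\{g(\tau+2w)\le m\}$ is at least half of $\Gamma''$, the right child receives this event. The left child receives $\Gamma'\cap\{g(\tau-2w)\ge m\}$.

*Case 3.* Otherwise both children receive $\Gamma''\cap\{g(\tau+2w)>m\}$. On this event, $|g^{-1}(m)-\tau|\le2w$.

Each step keeps at least $1/12$ of the event, so every leaf receives an event of probability at least $12^{-D}$. Let $z\in[F]$ be the word of the new parse. Events and intervals shrink along branches. So each letter of $z$ below a node is $(t,\lfloor Lg(t)\rfloor)$ for some $t$ in the interval of that node and some $g$ in its event.

Take a nonempty subsequence of $z$ that is a chain, and let $Z$ be its set of times. Keep the corresponding leaves, together with the concatenations that have such leaves on both sides. This gives a tree as in Section 4.2.

*Every tight node is in Case 3.* Let $t_1=\max Z_1$ and $t_2=\min Z_2$. In all cases $Z_1\subseteq[a,\tau+w]$ and $Z_2\subseteq[\tau-w,b]$, so one of the two diameters is at most $r+w\le2r$. Tightness therefore gives $t_2-t_1<w$ and $r>K$. This is impossible in Case 1, where the two intervals are at distance $w$. In Case 2 it gives $t_1>\tau-2w$ and $t_2<\tau+2w$. The value at $t_1$ is then at least $\lfloor Lm\rfloor$, and the value at $t_2$ is at most $\lfloor Lm\rfloor$. This is impossible in a chain.

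*Each branch has at most $H/4$ tight nodes.* For each tight node of a branch, in order from the root, record $(\tau+w,m)$ if the branch goes left and $(\tau-w,m)$ if it goes right. The recorded time is an end point of the next interval, so it lies in the interior of no later interval. Neither do $0$ and $L$. Hence the radius of each recorded point is at least $r-w\ge r/2\ge8$, and we have a pin sequence.

On the event of the leaf, $g^{-1}(m)$ is within $3w=6(r/2)/K$ of the recorded time, so $g$ respects this sequence. If its length is $k$, Proposition 6 gives

$$\theta^{-k/2}\ge12^{-D}\ge2^{-4D}\ge\theta^{-H/8}.$$

Thus $k\le H/4$, and Proposition 7 completes the proof. ∎

**Theorem 1.** *There are constants $c,C>0$ such that, for all sufficiently large $n$ and all $n^{-2}\le\delta\le1/2$,*

$$n^{c\log(1/\delta)}\le S(n,n^{-\delta})\le A(n,n^{-\delta})\le n^{C\log(1/\delta)}.$$

*Proof.* The upper bound is Proposition 5. For the lower bound, first let $\delta\le2^{-144}$. Let $L$ be the largest power of two with $2L^3\le n$. The words $x,y$ above have length at most $n$, and $n<L^4$. Put

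$$\theta=\min\{(16\delta)^{-1/7},\,L^{1/28}\}.$$

Then (1) holds, $\alpha\ge16\delta$ and $\log\theta=\Omega(\log(1/\delta))$.

Apply Proposition 2 to an $n^{-\delta}$-pattern $R$ of $x$ and $y$, obtaining $F$. Every $z_g$ lies in $I(x,y)$, so it has a subsequence in $[F]$. Every word of $[F]$ lies in $[R]$, so it contains a chain of length at least

$$n^{-\delta}L>L^{1-4\delta}\ge L^{1-\alpha/4}.$$

By Proposition 8, the depth of $F$ exceeds $(H\log\theta)/32$. Hence $R$ has size $2^{\Omega(H\log\theta)}=n^{\Omega(\log(1/\delta))}$.

For larger $\delta$, the quantity $\log(1/\delta)$ is bounded. Take any $x=y$ of length $n$. An $n^{-\delta}$-pattern has a nonempty language whose words have length at least $\sqrt n$, so it has at least $\sqrt n$ leaves. ∎

A fixed $0<\rho<1$ corresponds to $\delta=\log(1/\rho)/\log n$. The value $\delta=n^{-2}$ gives $\rho M>M-1$, so it is equivalent to $\rho=1$. This accounts for the table in the introduction.

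## 5 Lists over Two Symbols

In Section 4, each letter revealed its own position. Over a binary alphabet we encode positions in the lengths of runs, and we obtain a lower bound for aligned patterns. Some restriction on $\rho$ is necessary here. Every LCS contains one of the two symbols at least $\lceil M/2\rceil$ times, so $A_2(n,\frac12)=O(n)$.

### 5.1 Defining the Lists

A *self-matching* of a word $\pi$ is a chain of pairs $(i,j)$ with $\pi_i=\pi_j$. We use the following consequence of the existence and the self-matching property of synchronization strings, due to Haeupler and Shahrasbi [9, Sections 5 and 6.1].

> There is a constant $q$ such that, for every $L$, some $\pi\in\{1,\dots,q\}^L$ has this property: each self-matching of each factor of $\pi$ of length $l$ has at most $l/2$ pairs with $i\ne j$.

Put $\beta=q+1$ and $n_t=3\beta^3+\pi_t\beta^{\,t\bmod3}$. We need one property of these numbers.

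**(P)** *If a sum of one or two consecutive $n_t$ equals a sum of any number of consecutive $n_t$, then the two sums have the same terms and the same symbols $\pi_t$, in the same order.*

Indeed, the magnitude of the sum determines the number of terms. Its last three digits in base $\beta$ determine the symbols and the residues $t\bmod3$, and the residues determine the order.

Define the *blocks* $X_t=0^{n_t}$ and $Y_t=1^{n_t}$, and let $N=\sum_tn_t=\Theta(L)$. Put

$$x=1^NX_11^N\cdots X_L1^N,\qquad y=0^NY_10^N\cdots Y_L0^N.$$

A common subsequence has at most $N$ zeros and $N$ ones, and every interleaving of $X_1,\dots,X_L$ with $Y_1,\dots,Y_L$ is a common subsequence. Hence these interleavings are LCSs. In this section, $z_g$ is the interleaving in which $X_t$ precedes $Y_j$ exactly when $g(t)\le j$.

Put

$$V(g)=\sum_{t=0}^{L-1}\big(g(t+1)-g(t)-1\big)^2\le\int_0^L(g'(t)-1)^2\,dt.$$

With right derivatives, $g'(t)=\prod_sh_s'(g_s(t))$. Given the lower levels, each factor has mean 1 and variance at most $\sigma^2$. Consequently, if $\sigma^2H\le1$,

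$$\mathbb E\,V\le L\big((1+\sigma^2)^H-1\big)\le2\sigma^2HL.\tag{3}$$

### 5.2 Recovering Positions

Call a maximal run of equal symbols in $z_g$ *short* if it consists of at most two blocks. Let $p$ be obtained from $z_g$ by deleting at most $2\varepsilon N$ letters.

**Definition 6.** *A block $X_t$ of $z_g$ is rigid if none of its letters is deleted and every embedding of $p$ as a subsequence of $x$ maps it onto the block $X_t$ of $x$. Rigidity of $Y_t$ is defined in the same way, using $y$.*

**Proposition 9.** *All but $O(\varepsilon L+V(g)+1)$ blocks of $z_g$ are rigid and lie in short runs.*

*Proof.* A run of $k\ge3$ blocks of ones requires an increment $g(t+1)-g(t)>k-1$. This contributes at least $(k-2)^2\ge k/3$ to $V$. Three adjacent blocks $X_t,X_{t+1},X_{t+2}$ require $g(t+2)-g(t)<1$, so one of these two increments contributes at least $1/4$. Thus $O(V)$ blocks lie outside short runs.

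Fix an embedding of $p$ in $x$. It leaves at most $2\varepsilon N$ zeros of $x$ unused. Among the short runs of zeros, discard those that lie at an end of $z_g$, contain a deleted letter, or are adjacent to one. Then discard those for which an unused zero of $x$ lies between the images of the two neighbouring ones. These stretches of $x$ are disjoint for different runs, so $O(\varepsilon L+1)$ runs are discarded in all.

Each remaining run is mapped onto a union of consecutive whole blocks of $x$. By (P), each of its blocks $X_t$ is mapped onto a block $X_{t'}$ with $\pi_t=\pi_{t'}$. The pairs $(t,t')$ form a self-matching of $\pi$ with $L-e$ pairs, where $e=O(\varepsilon L+V+1)$.

Suppose that $f$ of these pairs have $t=t'$. Removing these $f$ positions cuts $\pi$ into factors, and every other pair lies within one factor. Hence $L-e\le f+(L-f)/2$, that is, $L-f\le2e$.

Apply this to the leftmost and the rightmost embeddings. Every embedding lies between these two, letter by letter, so a block fixed by both is rigid. The argument for $y$ is the same. ∎

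**Proposition 10.** *Suppose that all words of a formula $F$ are subsequences of a word $x$. Then each concatenation node that occurs in some parse has a factorisation $x=x'x''$ with this property: whenever a parse cuts its word as $p'p''$ between the two children of the node, $p'$ is a subsequence of $x'$ and $p''$ is a subsequence of $x''$.*

*Proof.* The path from the root to the node is unique. So the part $p'$ of one parse followed by the part $p''$ of another is again a word of $F$. Let $x'$ be the shortest prefix of $x$ that contains every possible $p'$ as a subsequence. Some $p'$ fits in no shorter prefix, and appending any $p''$ to it shows that $p''$ fits in $x''$. ∎

**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that, for all sufficiently large $n$ and all $1/n\le\varepsilon\le\varepsilon_0$,*

$$A_2(n,1-\varepsilon)=n^{\Theta(\log\log n+\log(1/\varepsilon))},$$

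*with absolute implied constants.*

*Proof.* The upper bound is Proposition 5 with $\delta=\varepsilon/\ln n$.

For the lower bound, choose $L=2^H=\Theta(\sqrt n)$ so that $|x|,|y|\le n$. We may assume $\varepsilon\ge L^{-1/3}$, since the bound for this value implies the bound for smaller ones. Put $\theta=(H/\sqrt\varepsilon)^{1/7}$. For small $\varepsilon_0$ and large $n$, (1) holds, and

$$\alpha H=\sqrt\varepsilon,\qquad\sigma^2H=\sqrt\varepsilon/\theta.$$

Let $F^\uparrow$ be an aligned $(1-\varepsilon)$-pattern. By Proposition 2, it suffices to rule out that $F$ has depth $D\le(H\log\theta)/32$. Suppose that it does.

*Choosing $g$.* For a concatenation node $v$ that occurs in some parse, take $x'$ and $y'$ from Proposition 10. Let $\tau_v$ be the number of blocks $X_t$ that start in $x'$, and let $m_v$ be the number of blocks $Y_t$ that start in $y'$.

There are at most $4^D$ sequences of such nodes that lie, in order, on one branch of $F$. Consider those whose points $(\tau_v,m_v)$ form a pin sequence of length greater than $H/4$. By Proposition 6, $g$ respects one of them with probability at most $4^D\theta^{-H/8}<1/2$. By (3) and Markov's inequality, we can therefore fix $g$ that respects none of them and has $V(g)\le4\sigma^2HL$.

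*A large set of times.* The word $z_g$ has a subsequence $p\in[F]$, which is obtained by at most $2\varepsilon N$ deletions. Let $Z$ be the set of $t$ such that $X_t$ is rigid and lies in a short run, and the two blocks bordering this run exist and are rigid. These two blocks are $Y_{\lceil g(t)\rceil-1}$ and $Y_{\lceil g(t)\rceil}$. A block borders at most two runs, so Proposition 9 gives

$$|Z|\ge L\big(1-O(\varepsilon+\sqrt\varepsilon/\theta)\big).\tag{4}$$

*Tight nodes give pins.* In a parse of $p$, keep the leaves that produce the first letters of the blocks $X_t$ with $t\in Z$. Form the tree on $Z$ as before. At a node $v$ of this tree, let $t_1=\max Z_1$, $t_2=\min Z_2$ and $\gamma=t_2-t_1$. Rigidity and Proposition 10 give

$$t_1\le\tau_v<t_2,\qquad\lceil g(t_1)\rceil-1\le m_v<g(t_2).$$

The run of $X_{t_1}$ is short. So either $t_1\le2$, or $X_{t_1-2}$ precedes $Y_{\lceil g(t_1)\rceil-1}$. In both cases $t_1-2\le g^{-1}(m_v)<t_2$, and hence $|g^{-1}(m_v)-\tau_v|\le3\gamma$.

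If $u$ is an ancestor of $v$ in the tree, then $\tau_u<\min Z_1$ or $\tau_u\ge\max Z_2$. So the distance from $\tau_v$ to $0$, to $L$ and to every such $\tau_u$ is at least $\min(\operatorname{diam}Z_1,\operatorname{diam}Z_2)$. For a tight node this exceeds $2K\gamma$. Thus the tight nodes of any branch give a pin sequence that $g$ respects.

By the choice of $g$, each branch has at most $H/4$ tight nodes. Proposition 7 yields

$$|Z|\le L\,2^{-\sqrt\varepsilon/4}\le L(1-\sqrt\varepsilon/8).$$

Since $\theta\ge\varepsilon^{-1/14}$, this contradicts (4) when $\varepsilon_0$ is small enough. ∎

## 6 Conclusions

We have measured how far the list operator of [5] can be compressed by regular expressions. For every fixed $\delta>0$, there is a 1-generalisation of polynomial size that keeps a fraction $n^{-\delta}$ of the matches. Over unrestricted alphabets, polynomial size forces a loss of this kind, and keeping a fixed fraction below 1 costs $n^{\Theta(\log\log n)}$. The latter cost also arises for aligned patterns of binary lists when the fraction is close to 1. The lower bounds use the Scope condition only through the requirement that every LCS be covered.

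Two questions remain open over two symbols. The first is whether Theorem 2 holds for patterns that are not aligned. The second is at which fraction, between $\frac12$ and $1-\varepsilon_0$, aligned patterns stop having polynomial size. We have also not determined the best constants in the exponents.
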